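\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}
\title{Solving Almost All Quadratic Systems\\ Under Every Irreducible Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Giannakis, Saad and Chen showed that $x\in\R^n$ can be recovered at a linear rate from $O(n)$ magnitudes $|\langle a_i,x\rangle|$ when the $a_i$ are Gaussian. We replace Gaussianity by a condition that is also necessary. Let the $a_i$ be drawn from an unknown isotropic law whose one-dimensional marginals have bounded fourth moments, and suppose that this law does not concentrate near the union of two orthogonal subspaces. Then a weighted eigenvector initialization followed by reweighted gradient iterations recovers, from $m=O(n)$ measurements, all signals outside an exponentially small part of the sphere. The guarantee holds for these signals simultaneously with probability $1-e^{-cm}$. Convergence is linear, recovery is stable under arbitrary small noise, and the running time is nearly linear in the size of the data. For log-concave laws, the Gaussian included, no signal is excluded. Conversely, if the law concentrates near two orthogonal subspaces, then no estimator has such a guarantee. The main tool is a trace formula which, for a random signal, expresses the outlying eigenvalues of the initialization matrix through a Markov operator attached to the design.
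\end{abstract}

\section{Introduction}

Real phase retrieval asks for $x\in\R^n$, up to sign, given vectors $a_i\in\R^n$ and the numbers
\begin{equation}\label{eq:model}
\psi_i=|a_i^*x|+\eta_i,\qquad 1\le i\le m.
\end{equation}
Here $\eta$ is an unknown noise vector of level $\bar\eta:=\|\eta\|/\sqrt m$. The $a_i$ are independent copies of a random vector $a$, called the \emph{design}. We ask which designs allow stable recovery from $m=O(n)$ equations in about the time it takes to read them.

Throughout, $n\ge2$ and
\begin{equation}\label{eq:mom}
\E\,aa^*=I,\qquad \E(a^*u)^4\le\Lambda\quad\text{for all unit }u.
\end{equation}
One obstruction is evident. If $a$ always lies in a subspace $V$ or in $V^\perp$, then reflecting $x$ in $V$ leaves the data unchanged. We measure the distance from this situation by the \emph{irreducibility constant}
\begin{equation}\label{eq:kappa}
\kappa(a):=\min_{1\le r<n}\ \min_{\operatorname{rank}P=r}\ \frac{\E\,\|Pa\|\,\|P^\perp a\|}{\sqrt{r(n-r)}}\in[0,1],
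\end{equation}
where $P$ ranges over orthogonal projections and $P^\perp=I-P$. We prove that for almost all signals there is no other obstruction, statistical or computational.

As for notation, $^*$ is the transpose, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The matrix $A$ has rows $a_i^*$, and $\dist(z,x):=\min\{\|z-x\|,\|z+x\|\}$. Subsets of the unit sphere $S^{n-1}$ are measured with the uniform probability unless another measure is named.

\subsection{Prior contributions}

Our starting point is \cite[Theorem 1]{raf}. For a Gaussian design, a fixed $x$, no noise and $m\ge Cn$, it states that reweighted amplitude flow satisfies $\dist(z^t,x)\le\frac1{10}(1-\nu)^t\|x\|$ with probability $1-Ce^{-cm}$. Comparable guarantees appear in \cite{twf,taf}. The Gaussian model has since been analyzed sharply, through spectral phase transitions \cite{luli}, message passing \cite{barbier,csx} and, for essentially noiseless data, lattice reduction \cite{szb}.

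Efficient algorithms for other designs rely on additional structure. Convex relaxations succeed for independent sub-Gaussian entries \cite{kl,ks}, for independent heavy-tailed entries \cite{hl}, and for projective $4$-designs \cite{krt}. The spectral method of \cite{glw} needs a prescribed form of the fourth moments. The closest algorithmic work is that of Duchi and Ruan \cite{dr}. Their local analysis covers general stable designs. For the initialization, however, they assume that the second moment of $a$, conditioned on $|a^*x|$ being small, is close to a rank-one perturbation of the identity. Restricting to typical signals has been used for particular ensembles, namely unitary $2$-designs \cite{kimmel} and subsampled Hadamard matrices \cite{db}.

More is known when computation is ignored. Eldar and Mendelson \cite{em} proved stability with $O(n)$ measurements for every isotropic sub-Gaussian design such that
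\begin{equation}\label{eq:em}
\E\,|a^*u|\,|a^*v|\ge\sigma_0>0\qquad\text{for all unit }u,v.
\end{equation}
Stable designs with independent coordinates are characterized in \cite{adrt}. We know of no earlier efficient and noise-tolerant algorithm that uses $O(n)$ measurements under the hypotheses of \cite{em} alone, even for a random signal.

\subsection{This work}

We obtain the conclusion of \cite[Theorem 1]{raf} for almost all signals under \eqref{eq:mom} and a lower bound on $\kappa(a)$. These hypotheses are strictly weaker than those of \cite{em}. They involve no independence of coordinates, symmetry or density, and the algorithm does not know the law of $a$. After a preliminary weighting of the rows, it has the two stages familiar from \cite{raf}:
\begin{enumerate}
\item[\textbf{S1)}] \textbf{Slab initialization:} find the direction least correlated with the $a_i$ for which $\psi_i$ is small.
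\item[\textbf{S2)}] \textbf{Reweighted gradient iterations:} refine this estimate, with a step proportional to the current misfit.
\end{enumerate}
Both stages adapt known methods, credited in Section~\ref{sec:alg}. What is new is the proof that they succeed for every irreducible design, together with a matching converse. We do not lower the numerical oversampling constant for Gaussian measurements.

Section~\ref{sec:main} states the results and Section~\ref{sec:ex} gives examples. Section~\ref{sec:proof} contains the proofs, with three lemmas deferred to the Appendix.

\section{Algorithm: Slab-Initialized Reweighted Flow}\label{sec:alg}

The method has one parameter $\delta>0$, besides the moment bound $\Lambda$. Put $\beta:=\delta^4/\Lambda$.

\subsection{Row weights}

Under \eqref{eq:mom} a few rows may be very large, so we first damp them. For weights $\omega\in[0,1]^m$ write $\Eh f:=\frac1m\sum_i\omega_if(a_i,\psi_i)$. Call $\omega$ \emph{admissible} if
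\begin{equation}\label{eq:adm}
\frac1m\sum_{i=1}^m\omega_i\ge1-\beta,\qquad \Eh\,aa^*\preceq4I.
\end{equation}
Maximizing $\sum_i\omega_i$ under the second constraint is a packing semidefinite program. This way of choosing weights comes from robust mean estimation \cite{cdg,dl}.

\subsection{Slab initialization}

Let $\hat s:=(\Eh\psi^2)^{1/2}$ and
\begin{equation}\label{eq:Y}
Y:=\Eh\big[\one\{|\psi|\le4\delta\hat s\}\,aa^*\big].
\end{equation}
The selected rows lie in a thin slab around $x^\perp$, so $x^*Yx$ is small. We estimate the direction of $x$ by a bottom eigenvector of $Y$. This is the null, or orthogonality-promoting, initialization of \cite{null,taf}. The difficulty for a general design is to exclude a second small eigenvalue.

\subsection{Reweighted gradient flow}

Define
\[
L(z):=\Eh\big|(a^*z)^2-\psi^2\big|,\qquad D(z):=\Eh\big[\operatorname{sign}\big((a^*z)^2-\psi^2\big)(a^*z)\,a\big].
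\]
We move along $-D(z)$ with a Polyak-type step, following the treatment of this loss in \cite{dr,ddp}. For $\psi_i\ge0$, the direction is a reweighted amplitude gradient in the sense of \cite{raf}, with weights $\omega_i|a_i^*z|/\big||a_i^*z|-\psi_i\big|$ on the nonzero residuals. These differ from the weights chosen there.

\begin{algorithm}[h]
\caption{Slab-initialized reweighted flow}\label{alg}
\begin{algorithmic}[1]
\STATE Compute admissible weights $\omega$.
\STATE Compute a unit vector $d$ with $d^*Yd\le\lambda_{\min}(Y)+\delta^2$.
\STATE Set $z^0:=\hat s\,d/(\Eh(a^*d)^2)^{1/2}$.
\STATE For $t=0,1,\ldots$ set $z^{t+1}:=z^t-\dfrac{L(z^t)}{40\|z^t\|^2}\,D(z^t)$.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithmic parameters}

Given a lower bound $\kappa$ on $\kappa(a)$, we take $\delta:=(\kappa/(2\Lambda))^{C_0}$ for a large absolute constant $C_0$. For log-concave designs, $\Lambda$ and $\delta$ are absolute constants. None of the constants has been optimized.

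\section{Main Results}\label{sec:main}

\begin{theorem}[Recovery under irreducible designs]\label{thm:main}
For $\Lambda\ge1$ and $\kappa\in(0,1]$ there are positive constants $n_0,C,c,\nu$ with the following property. Let $n\ge n_0$, and let $a$ satisfy \eqref{eq:mom} and $\kappa(a)\ge\kappa$. Then there is a set $\mathcal G\subseteq S^{n-1}$ of measure at least $1-e^{-cn}$, not depending on the sample, for which the following holds.

If $m\ge Cn$, then with probability at least $1-e^{-cm}$ admissible weights exist and Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:rate}
\dist(z^t,x)\le\frac1{10}(1-\nu)^t\|x\|+C\bar\eta,\qquad t=0,1,\ldots,
\end{equation}
simultaneously for all $x\neq0$ with $x/\|x\|\in\mathcal G$ and all $\eta$ with $\bar\eta\le c\|x\|$. The constants $C$, $1/c$ and $1/\nu$ are bounded by a polynomial in $\Lambda/\kappa$.

If $a$ is centered, isotropic and log-concave, the conclusion holds for every $n\ge2$, with $\mathcal G=S^{n-1}$ and absolute constants.
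\end{theorem}

The last assertion contains the guarantee of \cite[Theorem 1]{raf}, now uniform in $x$ and with noise. The noise may depend on $A$ and $x$.

The theorem holds for any outputs of Steps 1 and 2 that meet their specifications. Randomized routines find such outputs quickly, with high probability over their own coins.
\begin{itemize}
\item For positive semidefinite $B_i$ given in factored form, the solver of \cite[Corollary 1.2]{ptz} approximates $\max\{\sum_i\omega_i:\omega\ge0,\ \sum_i\omega_iB_i\preceq I\}$ within a factor $1-\varepsilon$. Its work is $\varepsilon^{-O(1)}$ times nearly linear in the size of the factors. Take $B_i=\operatorname{diag}(a_ia_i^*/(4m),e_ie_i^*)$ and $\varepsilon=\beta/2$. By Lemma~\ref{lem:sample}(i) below, this performs Step 1 in time $O(mn\operatorname{polylog}m)$. The step depends only on $A$. It can be skipped when $\|A\|^2\le4m$, which for Gaussian designs holds with probability $1-e^{-cm}$.
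\item Step 2 takes $O(\delta^{-2}\log n)$ power iterations on $4I-Y$ \cite{kw}.
\item Each iteration of Step 4 costs $O(mn)$. Without noise, this step reaches relative error $\epsilon$ in time $O(mn\log(1/\epsilon))$.
\end{itemize}

Any limit point of the iterates has error at most $C\bar\eta$. The next result shows that no method achieves this without irreducibility, however many measurements it uses.

\begin{theorem}[Irreducibility is necessary]\label{thm:conv}
Let $0<c\le1\le C$, let $n>(2/c)\log12$, and let $a$ be isotropic. Suppose there are a set $\mathcal G\subseteq S^{n-1}$ of measure at least $1-e^{-cn}$, an integer $m$ and a map $\hat x(A,\psi)$ such that, with probability at least $1/2$ over $A$,
\[
\dist(\hat x,x)\le C\bar\eta\qquad\text{for all $x\in\mathcal G$ and all $\eta$ with $\bar\eta\le c$.}
\]
Then $\kappa(a)\ge c^2/(32C^2)$.
\end{theorem}

Consider therefore a sequence of designs satisfying \eqref{eq:mom}, with $\Lambda$ fixed and $n\to\infty$. The following are equivalent:
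\begin{enumerate}
\item[(a)] $\liminf\kappa(a)>0$;
\item[(b)] some estimator recovers all but an exponentially small fraction of signals, with dimension-free stability;
\item[(c)] Algorithm~\ref{alg} does so from $O(n)$ measurements, at a dimension-free linear rate.
\end{enumerate}

\section{Examples}\label{sec:ex}

\emph{Stable designs.} Let $u$ and $v$ be independent uniform unit vectors in the ranges of $P$ and $P^\perp$. By Cauchy--Schwarz,
\begin{equation}\label{eq:avg}
\E_{u,v}\,|a^*u|\,|a^*v|\le\frac{\|Pa\|\,\|P^\perp a\|}{\sqrt{r(n-r)}}.
\end{equation}
Hence \eqref{eq:em} implies $\kappa(a)\ge\sigma_0$, and Theorem~\ref{thm:main} covers the whole Eldar--Mendelson class.

\emph{Weakly concentrated designs.} Suppose $\operatorname{Var}\|Qa\|^2\le\varepsilon^2n^2$ for all orthogonal projections $Q$. In \eqref{eq:kappa} we may assume $r\le n/2$. Then $\|P^\perp a\|/\sqrt{n-r}$ is within $2\varepsilon$ of $1$ in $L^2$. Also $\E\|Pa\|^4\le\Lambda r^2$, so H\"older's inequality gives $\E\|Pa\|\ge\sqrt{r/\Lambda}$. Therefore $\kappa(a)\ge\Lambda^{-1/2}-2\varepsilon$.

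\emph{Four-wise independent signs.} Let the entries of $a$ be unbiased signs that are only four-wise independent. Such a row can be generated from $O(\log n)$ random bits. Here $\Lambda=3$ and $\operatorname{Var}\|Qa\|^2\le2n$, so $\kappa(a)\ge1/2$ for large $n$. The signals $e_1$ and $e_2$ produce identical data. Thus \eqref{eq:em} fails, and the exceptional set in Theorem~\ref{thm:main} cannot be removed in general.

\section{Proofs}\label{sec:proof}

Let $\sigma\in(0,1]$ and
\begin{equation}\label{eq:delta}
0<\delta\le(10^{-4}\sigma)^4.
\end{equation}
We call a unit vector $x$ \emph{good} if
\begin{align}
\E\,|a^*u|\,|a^*x|&\ge\sigma&&\text{for all unit }u,\label{eq:G1}\\
\E\big[(a^*u)^2\one\{|a^*x|\le\delta\}\big]&\ge\delta^{3/2}&&\text{for all unit }u\perp x.\label{eq:G2}
\end{align}
Let $\mathcal G$ be the set of good vectors. Section~\ref{sec:good} shows that $\mathcal G$ is almost the whole sphere. Sections~\ref{sec:init} and~\ref{sec:local} show that good signals are recovered.

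\subsection{Almost all signals are good}\label{sec:good}

\begin{proposition}\label{prop:good}
Assume \eqref{eq:mom} and $\kappa(a)\ge\kappa$. Put $\sigma=\kappa^3/2000$ and $\delta=(\kappa/(2\Lambda))^{C_0}$. For $n\ge n_0(\Lambda,\kappa)$, the set $\mathcal G$ has measure at least $1-\exp(-c_1\delta^6n/\Lambda)$, where $c_1>0$ is absolute.
\end{proposition}

Write $b=a/\|a\|$, with any unit value when $a=0$. Define a probability measure $\mu$ on the sphere by $\int h\,d\mu=\E[\|a\|^2h(b)]/n$. Then $n\int bb^*d\mu=I$. To any finite measure $\mu'$ on the sphere we attach the positive semidefinite $n^2\times n^2$ matrix
\[
T_{\mu'}:=n\int(b\otimes b)(b\otimes b)^*\,d\mu'(b).
\]
The nonzero eigenvalues of $T_\mu$ are those of the reversible Markov operator on $L^2(\mu)$ with kernel $n(b^*b')^2$. The same kernel occurs in frame scaling \cite{klr}. Cheeger constants of a different, signal-dependent kind govern the stability of Gabor phase retrieval \cite{gr}.

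\begin{lemma}[Spectral gap]\label{lem:gap}
If $\kappa(a)\ge\kappa$, the largest eigenvalue of $T_\mu$ is $1$, and all others are at most $1-\gamma$, where $\gamma:=\kappa^4/300$.
\end{lemma}

The next lemma transfers this gap to the initialization matrix of a random signal.

\begin{lemma}[Trace formula]\label{lem:trace}
Let $H\ge1$. Let $\mu'$ be a measure on the sphere with $n\int bb^*d\mu'\preceq I$ and $\int(b^*u)^4d\mu'\le H/n^2$ for all unit $u$. Let $g\sim\mathcal N(0,I_n)$ and $N\sim\mathcal N(0,1)$. For an even function $f$ with $\E f(N)=0$ and $\E f(N)^2<\infty$, put
\[
W[f]:=n\int f(b^*g)\,bb^*\,d\mu'(b).
\]
\begin{enumerate}
\item[(i)] $\E\|W[f]\|_F^2\le H\,\E f(N)^2$.
\item[(ii)] If $f$ is a polynomial, $\alpha:=\E[f(N)(N^2-1)]$ and $q\ge3$ is an integer, then
\[
\big|\E\tr W[f]^q-\alpha^q\tr T_{\mu'}^q\big|\le C(f,q,H)\,n^{-1/4}.
\]
\end{enumerate}
\end{lemma}

We shall also use that, by \eqref{eq:mom} and Cauchy--Schwarz, every event $\mathcal E$ satisfies
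\begin{equation}\label{eq:event}
\|\E[\one_{\mathcal E}\,aa^*]\|\le\sqrt{\Lambda\,\PP(\mathcal E)}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:good}]
Set $s:=\delta^{5/4}$, $B:=\delta/(2s)$ and $H:=\Lambda/s^2$. Let $q\ge4$ be the least even integer with $H(1-\gamma)^{q-2}\le1/10$. Then $q=O(\kappa^{-4}\log(\Lambda/\delta))$. For large $C_0$ we therefore have \eqref{eq:delta} and
\begin{equation}\label{eq:q}
600\,q\sqrt\Lambda\,\delta^{1/4}\le1.
\end{equation}
Put $x_0:=g/\sqrt n$. We first show that $x_0$ satisfies strengthened forms of \eqref{eq:G1} and \eqref{eq:G2} with probability at least $1/5$.

\emph{Step 1: there is at most one large outlier.}
Let $\mathcal A:=\{s\sqrt n\le\|a\|\le B\sqrt n\}$ and define $\int h\,d\mu':=\E[\one_{\mathcal A}\|a\|^2h(b)]/n$. Then $\mu'\le\mu$, and for unit $u$,
\[
\int(b^*u)^4d\mu'=\E\Big[\one_{\mathcal A}\frac{(a^*u)^4}{n\|a\|^2}\Big]\le\frac H{n^2}.
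\]
So Lemma~\ref{lem:trace} applies to $\mu'$. Moreover $T_{\mu'}\preceq T_\mu$ and $\tr T_{\mu'}^2=n^2\iint(b^*b')^4d\mu'd\mu'\le H$. Lemma~\ref{lem:gap} now gives
\[
\tr T_{\mu'}^q\le1+H(1-\gamma)^{q-2}\le1.1.
\]

Let $p:=\PP(|N|\le s)\ge s/2$ and $f:=\one_{[-s,s]}-p$. Let $f_0$ be a truncation of the Hermite expansion of $f$, of degree at least two, such that
\[
25H\,\E(f-f_0)(N)^2\le(p/(40q))^2.
\]
It depends only on $\Lambda$ and $\kappa$. Since $s\le1$, we have $|\E f_0(N)(N^2-1)|=|\E f(N)(N^2-1)|\le p$. By Lemma~\ref{lem:trace}(ii), $\E\tr(W[f_0]/p)^q\le1.2$ for $n\ge n_0$.

By Markov's inequality this trace is at most $1.8$ with probability at least $1/3$. In that case at most one eigenvalue of $W[f_0]/p$ exceeds $0.9^{1/q}$ in absolute value, and $0.9^{1/q}\le1-1/(10q)$. By Lemma~\ref{lem:trace}(i), $\|W[f-f_0]\|\le p/(40q)$ except with probability $1/25$. Write $\lambda_{(2)}$ for the second smallest eigenvalue. On these two events,
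\begin{equation}\label{eq:second}
\lambda_{(2)}(pI+W[f])\ge\frac{3p}{40q}.
\end{equation}

\emph{Step 2: the slab matrix.}
Consider the event
\[
\mathcal E:=\{\|a\|>B\sqrt n\}\cup\{\|a\|<s\sqrt n,\ |a^*x_0|>\delta/2\}.
\]
On $\mathcal A$, the inequality $|b^*g|\le s$ implies $|a^*x_0|\le Bs=\delta/2$. Checking separately on $\mathcal A$, on $\mathcal E$ and on the remaining event, we find
\[
\one\{|a^*x_0|\le\delta/2\}\ \ge\ p+\one_{\mathcal A}f(b^*g)-p\one_{\mathcal E}.
\]
Consequently
\[
M_0:=\E_a\big[\one\{|a^*x_0|\le\delta/2\}aa^*\big]\succeq pI+W[f]-p\,\E_a[\one_{\mathcal E}aa^*].
\]
Chebyshev's inequality gives $\E_g\PP_a(\mathcal E)\le B^{-2}+4s^2/\delta^2=2B^{-2}$. Hence $\PP_a(\mathcal E)\le50B^{-2}$ except with probability $1/25$. Then \eqref{eq:event} and \eqref{eq:q} give $\|\E_a[\one_{\mathcal E}aa^*]\|\le15\sqrt\Lambda\,\delta^{1/4}\le1/(40q)$. Together with \eqref{eq:second} and \eqref{eq:q}, this yields
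\begin{equation}\label{eq:M0}
\lambda_{(2)}(M_0)\ge\frac p{20q}\ge\frac{\delta^{5/4}}{40q}\ge15\,\delta^{3/2}.
\end{equation}

\emph{Step 3: the product bound.}
Let $s_0:=\kappa^2/625$. Since $\E_g\,\mu\{|b^*g|\le s_0\}\le s_0$, we have $\mu\{|b^*g|\le s_0\}\le\kappa^2/25$ except with probability $1/25$. Taking $P=uu^*$ in \eqref{eq:kappa} gives $\E[|a^*u|\,\|a\|]/\sqrt n\ge\kappa/\sqrt2$. By Cauchy--Schwarz, for every unit $u$,
\begin{equation}\label{eq:prod}
\E_a|a^*u|\,|a^*x_0|\ge s_0\,\E_a\Big[|a^*u|\frac{\|a\|}{\sqrt n}\one\{|b^*g|>s_0\}\Big]\ge s_0\Big(\frac\kappa{\sqrt2}-\frac\kappa5\Big)\ge\frac{\kappa^3}{1250}.
\end{equation}
The set $\Omega$ of those $g$ satisfying \eqref{eq:M0} and \eqref{eq:prod} thus has probability at least $1/3-3/25\ge1/5$.

\emph{Step 4: enlargement.}
Let $\rho:=\delta^3/\sqrt\Lambda$. We claim that every unit $x$ within distance $\rho$ of some $x_0\in\Omega/\sqrt n$ is good. Replacing $x_0$ by $x$ lowers the left side of \eqref{eq:prod} by at most $\rho$, which gives \eqref{eq:G1}.

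Next let $M:=\E[\one\{|a^*x|\le\delta\}aa^*]$. The event $|a^*(x-x_0)|>\delta/2$ has probability at most $4\rho^2/\delta^2$, so \eqref{eq:event} gives $M\succeq M_0-2\delta^2I$. Since $M\succeq0$, its trace on any two-dimensional subspace is at least $\lambda_{(2)}(M)$. For unit $u\perp x$ it follows that
\[
u^*Mu\ge\lambda_{(2)}(M)-x^*Mx\ge15\delta^{3/2}-3\delta^2\ge\delta^{3/2}.
\]
This is \eqref{eq:G2}, and the claim is proved.

By Gaussian concentration \cite{ledoux}, $g$ is farther than $\rho\sqrt n/2$ from $\Omega$ with probability at most $e^{-\rho^2n/16}/\PP(\Omega)\le5e^{-\rho^2n/16}$. Also $\big|\|g\|/\sqrt n-1\big|\le\rho/2$ except with probability $2e^{-c'\rho^2n}$, for an absolute $c'>0$. Outside these two events the uniform vector $g/\|g\|$ is good. Increasing $n_0$ absorbs the prefactors.
\end{proof}

\subsection{Slab initialization}\label{sec:init}

From now on we use only \eqref{eq:mom} and \eqref{eq:delta}--\eqref{eq:G2}. Put $R:=\Lambda/\delta^2$.

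\begin{lemma}\label{lem:sample}
There are $C,c>0$, with $C$ and $1/c$ polynomial in $\Lambda/\delta$, such that for $m\ge Cn$ the following hold with probability at least $1-e^{-cm}$.
\begin{enumerate}
\item[(i)] Some $\omega\in[0,1]^m$ has mean at least $1-\beta/2$ and satisfies $\Eh aa^*\preceq4I$.
\item[(ii)] For all admissible $\omega$ and all unit $u,v$,
\begin{align}
\Eh|a^*u|\,|a^*v|&\ge\E|a^*u|\,|a^*v|-\delta,\label{eq:e1}\\
\Eh\big[\min\{(a^*u)^2,R\}\one\{|a^*v|\le2\delta\}\big]&\ge\E\big[(a^*u)^2\one\{|a^*v|\le\delta\}\big]-3\delta^2.\label{eq:e2}
\end{align}
\end{enumerate}
\end{lemma}

We work on this event, which involves neither $x$ nor $\eta$. The algorithm commutes with positive scaling of $\psi$, so we may take $\|x\|=1$. In the next two propositions we assume
\begin{equation}\label{eq:standing}
x\in\mathcal G,\qquad\bar\eta\le\delta^3/\sqrt\Lambda.
\end{equation}

\begin{proposition}\label{prop:init}
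The initial point satisfies $\dist(z^0,x)\le\sigma/40$.
\end{proposition}

\begin{proof}
Let $\|v\|_\omega:=(\Eh(a^*v)^2)^{1/2}$ and $\|v\|_Y:=(v^*Yv)^{1/2}$. By \eqref{eq:adm} and \eqref{eq:e1} with $u=v$,
\[
\sqrt{1-\delta}\,\|v\|\le\|v\|_\omega\le2\|v\|.
\]
Also $|\hat s-\|x\|_\omega|\le\bar\eta$, so $0.9\le\hat s\le2.1$. Since $|a_i^*x|\le|\psi_i|+|\eta_i|$, we get $\|x\|_Y\le4\delta\hat s+\bar\eta\le9\delta$. Step 2 of the algorithm then gives $\|d\|_Y\le10\delta$.

Every row with $|a_i^*x|\le2\delta$ and $|\eta_i|\le\delta$ is selected in \eqref{eq:Y}. The fraction of rows with $|\eta_i|>\delta$ is at most $\bar\eta^2/\delta^2$. By \eqref{eq:e2} and \eqref{eq:G2}, every unit $u\perp x$ therefore satisfies
\[
\|u\|_Y^2\ge\delta^{3/2}-3\delta^2-R\bar\eta^2/\delta^2\ge\delta^{3/2}-4\delta^2\ge\delta^{3/2}/4.
\]
The component $d_\perp$ of $d$ orthogonal to $x$ has $\|d_\perp\|_Y\le\|d\|_Y+\|x\|_Y\le19\delta$. Hence $\|d_\perp\|\le38\delta^{1/4}$. Choosing the sign of $x$ so that $d^*x\ge0$, we obtain $\|d-x\|\le\sqrt2\|d_\perp\|\le54\delta^{1/4}$. Finally,
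\[
\Big|\frac{\hat s}{\|d\|_\omega}-1\Big|\le\frac{2\|d-x\|+\bar\eta}{0.9}\le122\,\delta^{1/4}.
\]
Thus $\|z^0-x\|\le176\,\delta^{1/4}\le\sigma/40$ by \eqref{eq:delta}.
\end{proof}

\subsection{Exact and stable phase retrieval}\label{sec:local}

The following argument uses sharpness and weak convexity, as in \cite{dr,ddp}.

\begin{proposition}[Local contraction]\label{prop:local}
If $\dist(z,x)\le\sigma/40$ and $z^+$ is the next iterate, then
\[
\dist^2(z^+,x)\le\Big(1-\frac{\sigma^2}{500}\Big)\dist^2(z,x)+\frac54\bar\eta^2.
\]
\end{proposition}

\begin{proof}
Choose the sign of $x$ so that $h:=z-x$ has norm $\dist(z,x)$. Write $L=L(z)$ and $D=D(z)$. By \eqref{eq:adm},
\[
\xi:=\Eh|\psi^2-(a^*x)^2|\le4\bar\eta+\bar\eta^2\le5\bar\eta.
\]
By \eqref{eq:G1} and \eqref{eq:e1},
\begin{equation}\label{eq:sharp}
L+\xi\ge\Eh|a^*h|\,|2a^*x+a^*h|\ge2(\sigma-\delta)\|h\|-4\|h\|^2\ge0.9\,\sigma\|h\|.
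\end{equation}
In particular $4\|h\|^2\le0.1\,\sigma\|h\|\le(L+\xi)/9$. The identity $2(a^*z)(a^*h)=(a^*z)^2-(a^*x)^2+(a^*h)^2$ now gives
\[
2D^*h\ge L-\xi-4\|h\|^2\ge(8L-10\xi)/9.
\]
Let $\tau:=1/(40\|z\|^2)$, which lies in $[1/43,1/38]$. Since $\|D\|\le4\|z\|$, we have $\tau\|D\|^2\le0.4$. Therefore
\[
\|h-\tau LD\|^2\le\|h\|^2-\tau\big(0.48L^2-1.12L\xi\big)\le\|h\|^2-\tau\big(L^2/4-1.4\,\xi^2\big).
\]
By \eqref{eq:sharp}, $L^2\ge(L+\xi)^2/2-\xi^2\ge0.4\,\sigma^2\|h\|^2-\xi^2$. The right side above is thus at most $(1-\sigma^2/500)\|h\|^2+\xi^2/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\sigma,\delta$ and $\mathcal G$ from Proposition~\ref{prop:good}, and work on the event of Lemma~\ref{lem:sample}. Under \eqref{eq:standing} we have $\bar\eta\le\sigma^2/1000$, that is, $\frac54\bar\eta^2\le\frac{\sigma^2}{500}(\frac\sigma{40})^2$. By Propositions~\ref{prop:init} and~\ref{prop:local}, all iterates then stay within $\sigma/40$ of $\pm x$. Summing the recursion and taking square roots gives
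\[
\dist(z^t,x)\le\frac\sigma{40}\Big(1-\frac{\sigma^2}{1000}\Big)^t+\frac{25}\sigma\,\bar\eta.
\]
This implies \eqref{eq:rate}, with the stated dependence of the constants.

Now let $a$ be centered, isotropic and log-concave. Then \eqref{eq:mom} holds with an absolute $\Lambda$. Moreover, every two-dimensional marginal has density at least an absolute constant on the disc of radius $1/9$ about the origin \cite[Section 5]{lv}. Integrate over this disc in a plane containing $x$ and $u$. This gives \eqref{eq:G1} with an absolute $\sigma$. For $u\perp x$ and $\delta\le1/20$, it bounds the left side of \eqref{eq:G2} below by $c''\delta$, with $c''>0$ absolute. For a small absolute $\delta$, every unit vector is therefore good. The argument above applies without Proposition~\ref{prop:good}, and so for every $n\ge2$.
\end{proof}

\subsection{Necessity of irreducibility}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
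Write $\kappa=\kappa(a)$ and let $P$ attain the minimum in \eqref{eq:kappa}. Let $x$ be uniform on the sphere. The vectors $u=Px/\|Px\|$ and $v=P^\perp x/\|P^\perp x\|$ are uniform in the two ranges, and $u$, $v$, $\|Px\|$ are independent. By \eqref{eq:avg} and Markov's inequality,
\begin{equation}\label{eq:c1}
\E_a|a^*u|\,|a^*v|\le2\kappa
\end{equation}
with probability at least $1/2$.

Project $x$ onto a fixed plane spanned by one unit vector from each range. The squared length of the projection exceeds $c/2$ with probability $(1-c/2)^{(n-2)/2}\ge e^{-cn/2}$. Independently, its angle has sine and cosine at least $1/2$ in absolute value with probability $1/3$. Hence
\begin{equation}\label{eq:c2}
\min\{\|Px\|,\|P^\perp x\|\}\ge\sqrt{c/8}
\end{equation}
with probability at least $e^{-cn/2}/3$.

By independence, \eqref{eq:c1} and \eqref{eq:c2} hold together on a set of measure at least $e^{-cn/2}/6>2e^{-cn}$. The reflection $x\mapsto x':=Px-P^\perp x$ preserves measure, so we can fix $x$ in this set with $x,x'\in\mathcal G$. Then $\dist(x,x')\ge\sqrt{c/2}$, whereas
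\[
(|a^*x'|-|a^*x|)^2=4\min\{|a^*Px|,|a^*P^\perp x|\}^2\le2|a^*u|\,|a^*v|.
\]
So $\eta:=|Ax'|-|Ax|$ has $\bar\eta\le4\sqrt\kappa$ with probability at least $3/4$.

Fix $A$ for which both this bound and the assumed guarantee hold. If $4\sqrt\kappa>c$, we are done. Otherwise, the data $|Ax'|$ are noiseless data for $x'$ and also permitted noisy data for $x$. The first fact forces $\hat x=\pm x'$. The second then gives $\sqrt{c/2}\le4C\sqrt\kappa$. In both cases $\kappa\ge c^2/(32C^2)$.
\end{proof}

\section{Conclusions}

Among isotropic designs with bounded fourth moments, one geometric quantity decides whether almost all quadratic systems can be solved stably. Whenever they can, $O(n)$ equations and nearly linear time suffice, and the law of the design need not be known.

Three questions remain open here. The first is whether the fourth moment in \eqref{eq:mom} can be replaced by a moment of order $2+\varepsilon$. The second is whether $n_0$, which enters through the Hermite truncation, can be taken polynomial in $\Lambda/\kappa$. The third is the complex-valued case.

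\appendix

\subsection{Proof of Lemma~\ref{lem:gap}}

Let $J$ map $X\in\R^{n^2}$ to the function $b\mapsto\sqrt n\,\langle b\otimes b,X\rangle$ in $L^2(\mu)$. Then $J^*J=T_\mu$, and $K:=JJ^*$ has kernel $n(b^*b')^2$. By isotropy $K1=1$. So $K$ is a reversible Markov operator with the same nonzero eigenvalues as $T_\mu$. The Cheeger inequality of Lawler and Sokal \cite{ls} states that its spectral gap is at least $\Phi^2/8$, where
\[
\Phi:=\inf_{0<\mu(S)<1}\frac{\langle\one_S,K\one_{S^c}\rangle}{\mu(S)\mu(S^c)}.
\]

Fix $S$. Let $\Sigma:=\E[\one\{b\in S\}aa^*]$, with eigenvalues $\lambda_j\in[0,1]$, and let $\theta:=\tr\Sigma(I-\Sigma)$. Then $\mu(S)=\tr\Sigma/n$ and $\langle\one_S,K\one_{S^c}\rangle=\theta/n$. Let $P$, of rank $r$, project onto the eigenvectors with $\lambda_j>1/2$. We have
\[
\E\min\{\|Pa\|,\|P^\perp a\|\}^2\le\tr P(I-\Sigma)+\tr P^\perp\Sigma=\sum_j\min\{\lambda_j,1-\lambda_j\}\le2\theta.
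\]
The larger of the two norms is at most $\|a\|$, so Cauchy--Schwarz gives $\E\|Pa\|\|P^\perp a\|\le\sqrt{2\theta n}$. Thus $\kappa^2r(n-r)\le2\theta n$, which is also true when $r\in\{0,n\}$. It follows that $\min\{r,n-r\}\le4\theta/\kappa^2$.

Finally, $|\tr\Sigma-r|\le\sum_j\min\{\lambda_j,1-\lambda_j\}\le2\theta$. Hence $n\min\{\mu(S),\mu(S^c)\}\le6\theta/\kappa^2$. So $\Phi\ge\kappa^2/6$, and the gap is at least $\kappa^4/288$. \qed

\subsection{Proof of Lemma~\ref{lem:trace}}

The hypothesis implies that $\mu'$ has mass at most one. Expand $f=\sum_jf_j\mathrm{He}_j$ in monic Hermite polynomials. Only even $j\ge2$ occur, and $2f_2=\E[f(N)(N^2-1)]$.

(i) For unit $b,b'$,
\[
\E f(b^*g)f(b'^*g)=\sum_jj!\,f_j^2\,(b^*b')^j\le(b^*b')^2\,\E f(N)^2.
\]
Therefore $\E\|W[f]\|_F^2\le n^2\iint(b^*b')^4d\mu'd\mu'\cdot\E f(N)^2\le H\,\E f(N)^2$.

(ii) We expand in diagrams and bound them by norms of contractions, as in proofs of the fourth moment theorem \cite{np}.

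\emph{Tensor bounds.} For even $k\ge4$ define the symmetric tensor $S_k:=n\int b^{\otimes k}d\mu'$. Then
\begin{equation}\label{eq:frob}
\|S_k\|_F^2=n^2\iint(b^*b')^kd\mu'd\mu'\le H.
\end{equation}
Let $\ell_r:=\|\int b^{\otimes r}(b^{\otimes r})^*d\mu'\|$. By hypothesis $\ell_1\le1/n$. The number $\ell_r$ is also the norm of the operator on $L^2(\mu')$ with kernel $(b^*b')^r$. The Schur test therefore gives $\ell_r\le\sup_b\int|b^*b'|^rd\mu'(b')$. This is at most $1/n$ for $r\ge2$. For $r\ge3$ it is at most $\sqrt H\,n^{-3/2}$, by Cauchy--Schwarz between the second and fourth moments.

For $1\le r\le k-1$, view $S_k$ as an $n^r\times n^{k-r}$ matrix $S_k^{(r)}$. Cauchy--Schwarz gives $\|S_k^{(r)}\|\le n\sqrt{\ell_r\ell_{k-r}}$. Unless $(k,r)=(4,2)$, one of $r$ and $k-r$ is at least three. Hence
\begin{equation}\label{eq:flat}
\|S_k^{(r)}\|\le(H/n)^{1/4}\qquad\text{for }(k,r)\ne(4,2).
\end{equation}
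In the remaining case $S_4^{(2)}=T_{\mu'}$.

\emph{Diagrams.} With indices taken modulo $q$,
\[
\tr W[f]^q=n^q\int\prod_{l=1}^qf(b_l^*g)\,(b_l^*b_{l+1})\ d\mu'(b_1)\cdots d\mu'(b_q).
\]
The diagram formula \cite[Chapter 3]{janson} evaluates $\E\prod_l\mathrm{He}_{j_l}(b_l^*g)$ as follows. Give vertex $l$ a set of $j_l$ labeled half-edges. Sum over the perfect matchings that never join a vertex to itself, where a matched pair at vertices $l,l'$ contributes the factor $b_l^*b_{l'}$.

Thus $\E\tr W[f]^q$ is a sum of terms $\big(\prod_lf_{j_l}\big)\operatorname{val}(\Gamma)$, whose number depends only on $f$ and $q$. Here $\Gamma$ is the loopless multigraph formed by the matching together with the cycle $1,2,\ldots,q$. Vertex $l$ has even degree $k_l=j_l+2\ge4$. The number $\operatorname{val}(\Gamma)$ is the full contraction of the tensors $S_{k_1},\ldots,S_{k_q}$ along the edges of $\Gamma$.

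Let $r_l$ be the number of edges between $l$ and $l+1$. As $q\ge3$, vertex $l$ has two distinct neighbors on the cycle, so $1\le r_l\le k_l-1$.

Suppose that $(k_l,r_l)\ne(4,2)$ for some $l$. First contract the tensors at $l$ and $l+1$ along their $r_l$ common edges. By \eqref{eq:frob} and \eqref{eq:flat}, the result has Frobenius norm at most $(H/n)^{1/4}\sqrt H$. Then absorb the other vertices one at a time, each along all its edges to the vertices already absorbed. Each such step is a matrix product, so it multiplies the Frobenius norm by at most $\sqrt H$. Hence
\[
|\operatorname{val}(\Gamma)|\le(H/n)^{1/4}H^{(q-1)/2}.
\]

Otherwise $(k_l,r_l)=(4,2)$ for all $l$. Then $\Gamma$ is the cycle with every edge doubled, and $\operatorname{val}(\Gamma)=\tr T_{\mu'}^q$. Exactly $2^q$ matchings produce this graph, since each vertex chooses which of its two half-edges points forward. Their total contribution is $(2f_2)^q\tr T_{\mu'}^q=\alpha^q\tr T_{\mu'}^q$. \qed

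\subsection{Proof of Lemma~\ref{lem:sample}}

Let $F:\R^2\to[0,M]$ be $\ell$-Lipschitz, and let $\varepsilon_i,\varepsilon_i'$ be independent random signs. With suprema over unit $u,v$, the vector contraction inequality \cite{maurer} gives
\[
\E\sup_{u,v}\sum_i\varepsilon_iF(a_i^*u,a_i^*v)\le\sqrt2\,\ell\;\E\sup_{u,v}\sum_i(\varepsilon_ia_i^*u+\varepsilon_i'a_i^*v)\le2\sqrt2\,\ell\sqrt{mn}.
\]
By symmetrization and the bounded differences inequality, with probability at least $1-2e^{-2m\epsilon^2/M^2}$,
\begin{equation}\label{eq:ulln}
\sup_{u,v}\Big|\frac1m\sum_iF(a_i^*u,a_i^*v)-\E F(a^*u,a^*v)\Big|\le6\ell\sqrt{n/m}+\epsilon.
\end{equation}
Put $R':=8/\beta$ and $\phi(y):=\min\{1,(2-|y|/\delta)_+\}$. We apply \eqref{eq:ulln} to the following functions of $(y,y')$:
\[
F_1=\min\{y^2,R'\},\quad F_2=\min\{|y|,\sqrt R\}\min\{|y'|,\sqrt R\},\quad F_3=\min\{y^2,R\}\phi(y').
\]
Their bounds and Lipschitz constants are polynomial in $\Lambda/\delta$. For suitable $C$ and $c$, all three suprema are therefore at most $\delta^2$ with probability at least $1-e^{-cm}$. Assume this event.

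(i) We use duality and randomized rounding, in the manner of \cite{dl}. Let $X\succeq0$ have trace one and spectral decomposition $\sum_j\lambda_jv_jv_j^*$. Put $Q_i:=a_i^*Xa_i$. The random vector $w:=\sum_j\varepsilon_j\sqrt{\lambda_j}\,v_j$ has norm one. When $Q_i>0$, the variable $\zeta:=(a_i^*w)^2/Q_i$ has mean one and second moment at most three. Since $\min\{\zeta,1\}\ge2\zeta/3-\zeta^2/9$,
\[
\E_w\min\{(a_i^*w)^2,R'\}\ge\min\{Q_i,R'\}\,\E_w\min\{\zeta,1\}\ge\tfrac13\min\{Q_i,R'\}.
\]
The bound for $F_1$ then yields $\frac1m\sum_i\min\{Q_i,R'\}\le3(1+\delta^2)\le4$.

Set $\omega_i:=\min\{1,R'/Q_i\}$. These weights satisfy $\frac1m\sum_i\omega_iQ_i\le4$, and they equal one outside a fraction $4/R'=\beta/2$ of the indices. So for every $X$, some $\omega\in[0,1]^m$ of mean at least $1-\beta/2$ has $\frac1m\sum_i\omega_ia_i^*Xa_i\le4$. This expression is bilinear in $(\omega,X)$, and both variables range over compact convex sets. By the minimax theorem one $\omega$ works for all $X$, which proves (i).

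(ii) The functions $F_2$ and $F_3$ take values in $[0,R]$. Admissible weights therefore lower their sample means by at most $\beta R=\delta^2$. From $(|y|-\sqrt R)_+\le y^2/(4\sqrt R)$ and Cauchy--Schwarz,
\[
\E|a^*u|\,|a^*v|-\E F_2(a^*u,a^*v)\le2\sqrt{\Lambda/(16R)}=\delta/2.
\]
As $\delta/2+2\delta^2\le\delta$, this gives \eqref{eq:e1}. Similarly, $\E((a^*u)^2-R)_+\le\Lambda/(4R)\le\delta^2$ and $\one_{[-\delta,\delta]}\le\phi\le\one_{[-2\delta,2\delta]}$. With the bound for $F_3$, these give \eqref{eq:e2}. \qed

\begin{thebibliography}{99}
\bibitem{raf} G. Wang, G. B. Giannakis, Y. Saad, and J. Chen, ``Solving almost all systems of random quadratic equations,'' arXiv:1705.10407, 2017.
\bibitem{twf} Y. Chen and E. J. Cand\`es, ``Solving random quadratic systems of equations is nearly as easy as solving linear systems,'' \emph{Comm. Pure Appl. Math.}, 2017.
\bibitem{taf} G. Wang, G. B. Giannakis, and Y. C. Eldar, ``Solving systems of random quadratic equations via truncated amplitude flow,'' \emph{IEEE Trans. Inf. Theory}, 2018.
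\bibitem{luli} Y. M. Lu and G. Li, ``Phase transitions of spectral initialization for high-dimensional nonconvex estimation,'' arXiv:1702.06435.
\bibitem{barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci.}, 2019.
\bibitem{csx} Y. Chen, Y. Shen, and X. Xu, ``Approximate message passing with random initialization for phase retrieval,'' arXiv:2608.01654.
\bibitem{szb} M. J. Song, I. Zadik, and J. Bruna, ``On the cryptographic hardness of learning single periodic neurons,'' \emph{NeurIPS}, 2021.
\bibitem{kl} F. Krahmer and Y.-K. Liu, ``Phase retrieval without small-ball probability assumptions,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{ks} F. Krahmer and D. St\"oger, ``Complex phase retrieval from subgaussian measurements,'' \emph{J. Fourier Anal. Appl.}, 2020.
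\bibitem{hl} G. Huang and S. Li, ``Low-rank matrix recovery via heavy-tailed quadratic sampling,'' arXiv:2607.08671.
\bibitem{krt} R. Kueng, H. Rauhut, and U. Terstiege, ``Low rank matrix recovery from rank one measurements,'' \emph{Appl. Comput. Harmon. Anal.}, 2017.
\bibitem{glw} B. Gao, H. Liu, and Y. Wang, ``Phase retrieval for sub-Gaussian measurements,'' arXiv:1911.08710.
\bibitem{dr} J. C. Duchi and F. Ruan, ``Solving (most) of a set of quadratic equalities: Composite optimization for robust phase retrieval,'' arXiv:1705.02356.
\bibitem{kimmel} S. Kimmel and Y.-K. Liu, ``Phase retrieval using unitary 2-designs,'' \emph{SampTA}, 2017.
\bibitem{db} R. Dudeja and M. Bakhshizadeh, ``Universality of linearized message passing for phase retrieval with structured sensing matrices,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{em} Y. C. Eldar and S. Mendelson, ``Phase retrieval: Stability and recovery guarantees,'' \emph{Appl. Comput. Harmon. Anal.}, 2014.
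\bibitem{adrt} P. Abdalla, J. de Dios Pont, J. P. G. Ramos, and M. A. Taylor, ``Stable phase retrieval for spans of independent random variables,'' arXiv:2607.06693.
\bibitem{cdg} Y. Cheng, I. Diakonikolas, and R. Ge, ``High-dimensional robust mean estimation in nearly-linear time,'' \emph{SODA}, 2019.
\bibitem{dl} J. Depersin and G. Lecu\'e, ``Robust sub-Gaussian estimation of a mean vector in nearly linear time,'' \emph{Ann. Statist.}, 2022.
\bibitem{null} P. Chen, A. Fannjiang, and G.-R. Liu, ``Phase retrieval by linear algebra,'' \emph{SIAM J. Matrix Anal. Appl.}, 2017.
\bibitem{ddp} D. Davis, D. Drusvyatskiy, and C. Paquette, ``The nonsmooth landscape of phase retrieval,'' \emph{IMA J. Numer. Anal.}, 2020.
\bibitem{ptz} R. Peng, K. Tangwongsan, and P. Zhang, ``Faster and simpler width-independent parallel algorithms for positive semidefinite programming,'' arXiv:1201.5135.
\bibitem{kw} J. Kuczy\'nski and H. Wo\'zniakowski, ``Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start,'' \emph{SIAM J. Matrix Anal. Appl.}, 1992.
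\bibitem{klr} T. C. Kwok, L. C. Lau, and A. Ramachandran, ``Spectral analysis of matrix scaling and operator scaling,'' \emph{FOCS}, 2019.
\bibitem{gr} P. Grohs and M. Rathmair, ``Stable Gabor phase retrieval and spectral clustering,'' \emph{Comm. Pure Appl. Math.}, 2019.
\bibitem{ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.
\bibitem{lv} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, 2007.
\bibitem{ls} G. F. Lawler and A. D. Sokal, ``Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality,'' \emph{Trans. Amer. Math. Soc.}, 1988.
\bibitem{np} D. Nualart and G. Peccati, ``Central limit theorems for sequences of multiple stochastic integrals,'' \emph{Ann. Probab.}, 2005.
\bibitem{janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press, 1997.
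\bibitem{maurer} A. Maurer, ``A vector-contraction inequality for Rademacher complexities,'' \emph{ALT}, 2016.
\end{thebibliography}

\end{document}
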